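# One density for all missing data patterns

Claude

*Autonomous unpublished manuscript*

## Abstract

The layer of Śmieja et al. represents every incomplete point by a conditional of one Gaussian mixture and returns the expected activations of neurons. We ask whether a suitable mixture exists when data are not missing at random. The true laws of the absent values are then usually not the conditionals of any density. Nevertheless, for every missingness mechanism, a single diagonal mixture makes all expected activations correct to any prescribed average accuracy. The regularization parameter $\gamma$ of the layer limits this effect, and we determine the limit. For smooth positive laws in which all patterns occur, the best error is $O(\gamma)$ if the mechanism satisfies an explicit factorization. Otherwise it has order exactly $\gamma^{1/3}$. If the number of absent attributes is fixed, the exponent $1/3$ becomes $1/2$.

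## 1 Introduction

Whether a value is recorded often depends on values that were not recorded. Śmieja, Struski, Tabor, Zieliński and Spurek [1] feed incomplete points to a neural network by means of a *missing data density* $F$, a mixture of diagonal Gaussians. An incomplete point is replaced by a conditional of $F$, and each neuron of the first layer returns its expected activation. For data missing at random (MAR), $F$ should be the data density. In other cases they let the network learn $F$. Their main theorem says that the activations determine the conditional, but it does not say whether this conditional can be the right one.

In this paper, we ask whether there is a right $F$ to learn. A simple example suggests that there is not. Let $X$ be uniform on $[0,1]^2$. Remove $X_2$ with probability $1/2$ and, independently, remove $X_1$ with probability $(1+X_2)/3$. If only $X_2$ is absent, its mean is $4/9$ for every value of $X_1$. If both attributes are absent, its mean is $5/9$. No distribution has all its conditional means equal to $4/9$ and its overall mean equal to $5/9$.

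Our first result is that every such contradiction can be hidden from the neurons (Section 3). In the example, $F$ places most of the mass of $X_1$ on a fine comb. A neuron can hardly tell the comb from the uniform law, and an observed value rarely falls on it. The conditionals on and off the comb can therefore serve different patterns.

The layer of [1] also blurs the observed attributes with a variance $\gamma$, which widens the comb. Our main result gives the exact order of the resulting error for every smooth positive mechanism that admits no exact density (Section 4). The order is $\gamma^{1/3}$ when all patterns occur, and $\gamma^{1/2}$ when the patterns are all sets of one size. The lower bounds apply to arbitrary $F$, so neither more components nor full covariances can improve them.

## 2 Related work

Under MAR [2], the law of the absent values given the observed ones and the pattern is a conditional of the data density; see [3] for a discussion. Gaussian mixtures then give consistent imputation [4]. Without MAR, pattern-mixture models [5] use a separate law for each pattern. Le Morvan et al. [6] computed the Bayes predictor for a linear model with Gaussian data and Gaussian self-masking.

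The closest result for arbitrary mechanisms is [7]: almost any imputation, followed by a suitable regression function, is Bayes optimal. That function recognizes the pattern from the imputed point and is in general discontinuous. The same paper studies imputations corrected for one fixed regression function. One can also pass an embedding of the pattern to the network [8]. We approximate the laws of the absent values themselves, so one density serves all neurons and no weight has to change.

Whether given conditionals come from a joint law is a classical problem [9, 10]. Near-compatibility has been studied with divergences between probabilities or densities [11, 12]. In total variation, the incompatibility considered here cannot be removed (Remark 4.1). We know of no earlier result showing that it always vanishes in mean Wasserstein distance, or giving its rate under smoothing.

Two of our devices have precedents. Information is hidden in the fine structure of a continuous variable in [7], and in the theorem of Shah and Peters on conditional independence testing [13]. Weights of different orders of magnitude are familiar from lexicographic probabilities [14].

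## 3 Missing data density beyond MAR

In this section, we recall the layer and describe when it can be exact. We then show that it can always be nearly exact.

**The layer.** Let $X$ be a random point of $\mathbb R^D$ with $E\|X\|<\infty$, and let $M\subseteq\{1,\dots,D\}$ be the random set of its absent attributes. Let $\mathcal J$ be the family of nonempty *patterns* $J$ with $P(M=J)>0$. Complete points may or may not occur, and they contribute no error.

As in [1], $J'$ is the complement of $J$, and $S=\mathrm{Aff}[x,J]$ is the set of points $[x_{J'},y]$, $y\in\mathbb R^J$, that agree with $x$ on $J'$. We identify measures on $S$ with measures on $\mathbb R^J$. The *true representation* $P_S$ is the law of $X$ given $M=J$ and $X_{J'}=x_{J'}$. For a density $G$, we write $G_S$ for its ordinary conditional on $S$.

Let $F$ be a probability measure with finite first moment, and let $\gamma>0$. The regularized conditional $F^\gamma_S$ is the law of $y_J$ under the probability measure proportional to $N(y_{J'},\gamma I)(x_{J'})\,F(dy)$. By a *GMM* we mean a finite mixture $F=\sum_i p_iN(m_i,\Sigma_i)$ with $\Sigma_i=\mathrm{diag}(\sigma_{i1},\dots,\sigma_{iD})$ and all $\sigma_{ij}>0$. In this case

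$$
F^\gamma_S=\sum_i r_i\,N\big((m_i)_J,(\Sigma_i)_{JJ}\big),\qquad r_i\propto p_i\prod_{j\in J'}N(m_{ij},\sigma_{ij}+\gamma)(x_j). \tag{1}
$$

This is the formula of [1, Appendix A]. For $\gamma=0$ it gives $F_S$.

**Error of the layer.** The generalized response of a neuron is $\mathrm{ReLU}_{w,b}(\mu)=\int(w^Ty+b)_+\,d\mu(y)$. With $S=\mathrm{Aff}[X,M]$, put

$$
\mathcal E_\gamma(F)=\sup_{\|w\|\le1,\ b\in\mathbb R}E\,\big|\mathrm{ReLU}_{w,b}(F^\gamma_S)-\mathrm{ReLU}_{w,b}(P_S)\big|,\qquad \mathcal E^*_\gamma=\inf_{F\text{ a GMM}}\mathcal E_\gamma(F).
$$

We also use the distance $d(\mu,\nu)=\sup_{\|w\|\le1,b}|\mathrm{ReLU}_{w,b}(\mu)-\mathrm{ReLU}_{w,b}(\nu)|$ and the Wasserstein distance $W_1$. Clearly

$$
\mathcal E_\gamma(F)\le E\,d(F^\gamma_S,P_S)\le E\,W_1(F^\gamma_S,P_S).
$$

**Exact representation.** Call the law of $(X,M)$ *regular* if $X$ has a density $p$ on $Q=[0,1]^D$, and if $p$ and the functions $\pi_J(x)=P(M=J\mid X=x)$, $J\in\mathcal J$, are positive and $C^2$ on $Q$. Then $P_S$ has the density $K_J([x_{J'},\cdot])$, where

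$$
K_J=p\,\pi_J\Big/\int p\,\pi_J\,dx_J
$$

is positive and $C^2$. We say that the mechanism *factorizes* if there are positive $C^2$ functions $h$ and $g_J$ such that

$$
\pi_J(x)=h(x)\,g_J(x_{J'})\qquad\text{for all }J\in\mathcal J. \tag{2}
$$

MAR is the case $h=1$. The next observation is the usual compatibility criterion [9], expressed through the mechanism.

**Proposition 3.1.** *For a regular law, the mechanism factorizes if and only if some positive $C^2$ density $F$ on $Q$ satisfies $F_S=P_S$ for all $x\in Q$ and $J\in\mathcal J$. One can take $F\propto ph$.*

*Proof.* The equalities $F_S=P_S$ say that $p\pi_J/F$ does not depend on $x_J$. This is (2) with $h=F/p$. ∎

**Approximate representation.** The following theorem needs neither (2) nor regularity. In particular, the data may be discrete.

**Theorem 3.1.** *For every law of $(X,M)$ with $E\|X\|<\infty$ and every $\varepsilon>0$, there is $\gamma_0>0$ such that for each $\gamma\in[0,\gamma_0]$ some GMM $F$ satisfies $E\,W_1(F^\gamma_S,P_S)<\varepsilon$.*

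*Proof.* We first discretize the targets. For each $J\in\mathcal J$, choose a measurable map $q$ with finitely many values such that $E[\|q(X_J)-X_J\|\mid M=J]<\varepsilon/4$. Approximate the vector of conditional probabilities of $q(X_J)$ in $L^1$ by a continuous function of $X_{J'}$, and project it onto the simplex. This gives a continuous map $k_J$ from $\mathbb R^{J'}$ to the probability measures on a finite set, with

$$
E[W_1(k_J(X_{J'}),P_S)\mid M=J]<\varepsilon/3 .
$$

The coordinates of $X$ have countably many atoms. We can therefore choose $\theta$ such that almost surely no coordinate lies in $\theta+\mathbb Q$. Let $\Gamma=\{\theta+i/n:|i|\le n^2\}$, and let $\langle\cdot\rangle$ denote coordinatewise rounding to $\Gamma$. For $c\in\Gamma^{J'}$, let $\nu_{J,c}$ be the image of $k_J(c)$ under rounding. By bounded convergence, we can fix $n$ so large that

$$
E[W_1(\nu_{J,\langle X_{J'}\rangle},P_S)\mid M=J]<\varepsilon/2\qquad\text{for all }J\in\mathcal J .
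$$

For $v>0$, let $\Sigma_L(v)$ be the diagonal matrix with entries $v$ on $L$ and $3v$ on $L'$. Define

$$
F\propto\sum_{L\in\mathcal J}v^{-|L|}\sum_{a\in\Gamma^D}\nu_{L,a_{L'}}(\{a_L\})\,N(a,\Sigma_L(v)).
$$

Put $\gamma=tv$ with $t\in\{0,1\}$ fixed, and let $v\to0$. Take $(x,J)$ with no coordinate of $x$ in $\theta+\mathbb Q$. By (1), the unnormalized weight of the component $(L,a)$ is a constant independent of $v$ times

$$
v^{-|L|-|J'|/2}\exp\Big(-\frac1{2v}\Big[\sum_{j\in J'\cap L}\frac{(x_j-a_j)^2}{1+t}+\sum_{j\in J'\setminus L}\frac{(x_j-a_j)^2}{3+t}\Big]\Big).
$$

Each $x_j$ has a unique nearest point in $\Gamma$, at positive distance. So the bracket is minimal exactly when $L\subseteq J$ and $a_{J'}=\langle x_{J'}\rangle$. Among these components, the power of $v$ selects $L=J$.

The selected components have weights proportional to $\nu_{J,\langle x_{J'}\rangle}(\{a_J\})$. Hence $W_1(F^\gamma_S,\nu_{J,\langle x_{J'}\rangle})\to0$. All centers lie in a fixed finite set, so bounded convergence completes the proof. ∎

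**Corollary 3.1.** *Suppose that an integrable label $Y$ satisfies $E[Y\mid X,M]=f(X)$, where $f$ is a network with one hidden layer of ReLU or RBF neurons and a linear output. Under any mechanism, the generalized network with the same weights and a suitable GMM is arbitrarily close in $L^1$ to the Bayes predictor $E[Y\mid X_{M'},M]$.*

*Proof.* The two predictors are $\int f\,dF_S$ and $\int f\,dP_S$, and $f$ is Lipschitz. ∎

## 4 Theoretical analysis of the regularization

Theorem 3.1 requires $\gamma$ to be small. We now determine how much accuracy a given $\gamma$ costs. From here on, the law is regular and $\gamma$ is sufficiently small. The positive constants $c$ and $C$ depend only on the law of $(X,M)$.

**Theorem 4.1.** *Let the law be regular, with $\mathcal J=\{J:k_1\le|J|\le k_2\}$ for some $1\le k_1\le k_2\le D$.*

*(a) If the mechanism factorizes, then $\mathcal E^*_\gamma\le C\gamma$.*

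*(b) If it does not factorize and $k_1=k_2$, then $c\gamma^{1/2}\le\mathcal E^*_\gamma\le C\gamma^{1/2}$.*

*(c) If it does not factorize and $k_1<k_2$, then $c\gamma^{1/3}\le\mathcal E^*_\gamma\le C\gamma^{1/3}$.*

*The upper bounds also hold with $E\,d(F^\gamma_S,P_S)$ in place of $\mathcal E_\gamma(F)$. The lower bounds hold for $\mathcal E_\gamma(F)$ whenever $F$ is a probability measure with finite first moment.*

The exponent $1/3$ balances two errors. A comb with $n$ teeth changes a ReLU response by about $n^{-2}$. An observed value hits a blurred tooth with probability about $n\sqrt\gamma$.

We prove (c) and the lower bound in (b) in this section. The other two upper bounds are in Appendices A and B.

**Upper bound.** Let $\Gamma_n=\{0,1/n,\dots,1\}$. Let $u_n$ be the measure of the trapezoidal rule on $\Gamma_n$, with mass $1/(2n)$ at the endpoints and $1/n$ elsewhere.

**Lemma 4.1.** *Fix finitely many positive $C^2$ functions $f_i$ on $Q$ whose sum is a constant multiple of $K_J$. Let $\lambda_i$ be product measures on $[0,1]^J$ whose factors are convex combinations of measures $u_m$ with $m\ge n$. For $a,x\in Q$, let $\nu$ be the probability measure proportional to $\sum_if_i([a_{J'},y])\,\lambda_i(dy)$, and let $S=\mathrm{Aff}[x,J]$. Then*

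$$
d(\nu,P_S)\le C\big(n^{-2}+\|a_{J'}-x_{J'}\|\big),
$$

*where $C$ may also depend on the functions $f_i$.*

*Proof.* For a function $\psi$ of one variable, the error of the trapezoidal rule on a cell $[t_0,t_1]$ is $\frac12\int(t-t_0)(t_1-t)\,d\psi'(t)$. So the error of $u_m$ is at most the total variation of $\psi'$ divided by $8m^2$.

Let $\phi=1$ or $\phi(y)=(w^Ty+b)_+-b_+$ with $\|w\|\le1$. Along a coordinate line in the cube, $\phi$ is bounded and has a bounded monotone derivative. The derivative of $\phi f_i$ therefore has variation at most $C$. Replacing the factors of $\lambda_i$ by Lebesgue measure one at a time changes $\int\phi f_i\,d\lambda_i$ by at most $Cn^{-2}$.

Now sum over $i$ and divide by the total mass, which is bounded below. Finally, replace $a_{J'}$ by $x_{J'}$, using that $K_J$ is Lipschitz. ∎

**Proposition 4.1.** *For every regular law, with any family $\mathcal J$, some GMM with $O(\gamma^{-D/3})$ components satisfies $E\,d(F^\gamma_S,P_S)\le C\gamma^{1/3}$.*

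*Proof.* Instead of separating the patterns by unbounded weights, we correct their overlap by Möbius inversion. Put $K_I=1$ for $I\notin\mathcal J$. For every $L\subseteq\{1,\dots,D\}$ define

$$
f_L=\sum_{I\subseteq L}(-1)^{|L\setminus I|}A^{|I|}K_I,\qquad\text{so that}\qquad\sum_{L\subseteq J}f_L=A^{|J|}K_J. \tag{3}
$$

Fix the constant $A$ so large that the term $I=L$ dominates. Then $c\le f_L\le C$.

Let $n=\lfloor\gamma^{-1/6}\rfloor$, $\alpha=u_n$ and $\beta=(u_n+u_{n^2})/2$. With $\Sigma_L$ as in Theorem 3.1, put

$$
F\propto\sum_L\int f_L(a)\,N(a,\Sigma_L(\gamma))\prod_{j\in L}\alpha(da_j)\prod_{j\notin L}\beta(da_j).
$$

This GMM has $(n^2+n+2)^D$ components.

Fix $(x,J)$ with $x\in Q$, and regard the weights in (1) as a probability distribution $r$ of the pair $(L,a)$. Let $r^0$ be the corresponding distribution with every $f_L$ replaced by $1$. Then $r\le Cr^0$. Under $r^0$, the pairs $(\mathbf 1_{j\in L},a_j)$ are independent.

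Let $j\in J'$. Since $\alpha\le2\beta$,

$$
r^0(j\in L)\le\frac{\int N(t,2\gamma)(x_j)\,\alpha(dt)}{\int N(t,4\gamma)(x_j)\,\beta(dt)}\le2\sqrt2\exp\Big(-\frac{\mathrm{dist}(x_j,\Gamma_n)^2}{8\gamma}\Big)=:\rho(x_j).
$$

Moreover, $\int_0^1\rho\le Cn\sqrt\gamma$. Some point of $\beta$-mass at least $1/(4n^2)$ lies within $n^{-2}/2$ of $x_j$. Since $\gamma\le n^{-6}$, comparison with this point gives

$$
r^0\big(j\notin L,\ |a_j-x_j|>n^{-2}\big)\le4n^2\exp\Big(-\frac{3}{32\,n^4\gamma}\Big)\le Cn^{-2}.
$$

Consider the event that $L\subseteq J$ and $|a_j-x_j|\le n^{-2}$ for all $j\in J'$. Given this event and $a_{J'}$, the law of $a_J$ under $r$ is proportional to

$$
\sum_{L\subseteq J}f_L(a)\prod_{j\in L}\alpha(da_j)\prod_{j\in J\setminus L}\beta(da_j).
$$

By (3) and Lemma 4.1, its distance from $P_S$ is at most $Cn^{-2}$. Off this event, the distance is at most $\sqrt D$. The Gaussian spread around $a_J$ adds at most $C\sqrt\gamma$. Since $d$ is convex under mixing,

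$$
d(F^\gamma_S,P_S)\le C\Big(n^{-2}+\sqrt\gamma+\sum_{j\in J'}\rho(x_j)\Big).
$$

The density $p$ is bounded, so the expectation is at most $C(n^{-2}+n\sqrt\gamma)\le C\gamma^{1/3}$. ∎

**Lower bounds.** Let $\mathcal J$ be as in Theorem 4.1. Call $J,L\in\mathcal J$ *neighbors* in the following cases:

- $k_1<k_2$, and $L=J\cup\{j\}$ for some $j\notin J$;
- $k_1=k_2$, and $J\setminus L=\{i\}$, $L\setminus J=\{j\}$ for some $i,j$.

Let $\mathrm{bl}(\mu,\nu)$ be the supremum of $|\int\psi\,d(\mu-\nu)|$ over 1-Lipschitz functions with $|\psi|\le1$. It metrizes weak convergence. We first locate the failure of (2) in one pair of neighbors. A box with no coordinates is understood as a point of volume one.

**Lemma 4.2.** *Suppose that the mechanism does not factorize. Then there are neighbors $J,L$, a closed box $Z\subseteq[0,1]^{(J\cup L)'}$ of positive volume and $\eta>0$ with the following property. For every $z\in Z$ and every probability density $H$ on $\mathbb R^{J\cup L}\times\{z\}$,*

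$$
H\big\{x\in Q:\ \mathrm{bl}(H_S,P_S)\le\eta\text{ for both }S=\mathrm{Aff}[x,J]\text{ and }S=\mathrm{Aff}[x,L]\big\}<1-\eta .
$$

*Proof.* Put $\kappa_J=\log K_J$, and consider the identities

$$
\partial_l(\kappa_J-\kappa_L)=0\quad(l\in J\cap L),\qquad\partial_i\partial_j(\kappa_J-\kappa_L)=0\quad(i\in J\setminus L,\ j\in L\setminus J). \tag{4}
$$

Suppose that they hold on $Q$ for all neighbors. Any two patterns containing $l$ are joined by a chain of neighbors containing $l$. Hence $V_l=\partial_l\kappa_J$ does not depend on the choice of $J\ni l$.

We also have $\partial_iV_j=\partial_jV_i$. If $k_2\ge2$, this holds because some pattern contains both $i$ and $j$. If $k_2=1$, it is the second identity in (4). Thus $V=\nabla\Phi$ on the cube, and each $\kappa_J-\Phi$ depends only on $x_{J'}$. This gives (2) with $h=e^\Phi/p$, a contradiction.

So (4) fails at some point for some neighbors $J,L$. By continuity, there is a box $Z$ such that (4) fails somewhere on every slice $Q_z=[0,1]^{J\cup L}\times\{z\}$, $z\in Z$.

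Suppose that no $\eta$ works, and take counterexamples $(z_n,H_n)$ with $\eta=1/n$. Along a subsequence, $z_n\to z\in Z$ and $H_n$ converges weakly to a probability measure $H$ on $Q_z$. For $I\in\{J,L\}$ and a bounded Lipschitz function $\psi$, conditioning gives

$$
\int\psi\,dH_n=\int_Q\Big(\int\psi\,dP_{\mathrm{Aff}[x,I]}\Big)dH_n(x)+o(1).
$$

The inner integral is continuous in $x$, so we can pass to the limit. Under $H$, therefore, $x_I$ has conditional density $K_I$ given the other coordinates, for both $I=J$ and $I=L$.

It follows that the marginals of $H$ on $L\setminus J$ and $J\setminus L$ have positive $C^2$ densities $g$ and $\tilde g$, with $\tilde g=1$ if $J\subset L$. Thus $K_J\,g(x_{L\setminus J})=K_L\,\tilde g(x_{J\setminus L})$ on $Q_z$. Taking logarithms gives (4) on $Q_z$, a contradiction. ∎

Next we pass from neurons to weak convergence. For each $J$, fix a probability measure $\Pi_J$ with full support on $\{(w,b)\in\mathbb R^J\times\mathbb R:\|w\|\le1\}$. Choose it to dominate a positive multiple of Lebesgue measure on each segment $\{e_j\}\times[-4,4]$, $j\in J$. For measures on $\mathbb R^J$ with finite first moment, put

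$$
\delta(\mu,\nu)=\int|\mathrm{ReLU}_{w,b}(\mu)-\mathrm{ReLU}_{w,b}(\nu)|\,d\Pi_J(w,b).
$$

Since $p\pi_J\ge c$, Fubini's theorem gives

$$
\int_{[0,1]^{J'}}\delta(F^\gamma_S,P_S)\,dx_{J'}\le C\,\mathcal E_\gamma(F)\qquad(J\in\mathcal J). \tag{5}
$$

The next lemma is a continuity version of the identification theorem of [1]. Compare the continuity theorem for lift zonoids [15].

**Lemma 4.3.** *There is a nondecreasing function $\omega$, with $\omega(t)\to0$ as $t\to0$, such that $\mathrm{bl}(\mu,P_S)\le\omega(\delta(\mu,P_S))$ for all $x\in Q$, $J\in\mathcal J$ and probability measures $\mu$ with finite first moment.*

*Proof.* The cube is compact and $K_J$ is continuous. So it suffices to show that $\delta(\mu_n,\nu)\to0$ implies weak convergence of $\mu_n$ to $\nu$ along a subsequence.

Along a subsequence, the responses converge $\Pi_J$-almost everywhere, and hence on a dense set of parameters. They are convex in $(w,b)$. Finite convex functions that converge on a dense subset of an open convex set converge locally uniformly on that set [16, Theorem 10.8]. By homogeneity, the responses of $\mu_n$ converge to those of $\nu$ for all $(w,b)$.

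Every compactly supported continuous piecewise linear function of one variable is a linear combination of ReLUs. So all one-dimensional projections converge weakly, and the Cramér–Wold theorem applies. ∎

Let $F$ be any probability measure with finite first moment. The convolution $G=F*N(0,\gamma I)$ has a positive density. Directly from the definitions,

$$
G_S=F^\gamma_S*N(0,\gamma I_J),\qquad\text{so}\qquad\mathrm{bl}(G_S,P_S)\le\omega\big(\delta(F^\gamma_S,P_S)\big)+\sqrt{D\gamma}. \tag{6}
$$

We also have

$$
G_S(\mathbb R^J\setminus[0,1]^J)\le C\,\mathrm{bl}(G_S,P_S)^{1/2}. \tag{7}
$$

Indeed, $P_S$ has a bounded density. Testing against $\min\{1,\mathrm{dist}(y,\mathbb R^J\setminus[0,1]^J)/t\}$ therefore bounds the left side by $Ct+\mathrm{bl}(G_S,P_S)/t$ for every $t\in(0,1]$.

Take $J,L,Z,\eta$ from Lemma 4.2 and fix $z\in Z$. Let $G^z$ be the conditional of $G$ on $\mathbb R^{J\cup L}\times\{z\}$. Let $\eta_0>0$ be a constant that is sufficiently small in terms of $\eta$, $\omega$ and the constant in (7). Recall that $L\setminus J=\{j\}$, and define the set of badly served observations

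$$
B_j=\{t\in[0,1]:\ \delta(F^\gamma_S,P_S)>\eta_0\text{ for the pattern }J\text{ with }x_j=t,\ x_{(J\cup L)'}=z\}.
$$

*Proof of the lower bound in (c).* Here $L=J\cup\{j\}$. Let $S_0$ be the subspace of the pattern $L$ with observed part $z$, and put $\epsilon=\delta(F^\gamma_{S_0},P_{S_0})$. We show that

$$
\epsilon\le\gamma^{1/3}\quad\Longrightarrow\quad|B_j|\ge c\gamma^{1/3}.
$$

Then $\epsilon+\eta_0|B_j|\ge c\gamma^{1/3}$ for every $z\in Z$. Integrating over $Z$ and applying (5) to $J$ and $L$ gives the result.

Assume that $\epsilon\le\gamma^{1/3}$, and take $H=G^z=G_{S_0}$. By (6), both conditions in Lemma 4.2 hold at every $x\in Q_z$ with $x_j\notin B_j$. By (7), $H(Q)\ge1-\eta/2$. The lemma therefore gives $H(x_j\in B_j)\ge\eta/2$. Equivalently,

$$
E\chi(T)\ge\eta/2,\qquad\text{where }\chi(t)=\int_{B_j}N(t,\gamma)(y)\,dy \tag{8}
$$

and $T$ is the $j$-th coordinate under $F^\gamma_{S_0}$.

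We now show that accurate ReLU responses prevent $T$ from concentrating near a small set. Let $\tau=\Lambda\gamma^{1/6}\le1$, where the constant $\Lambda$ is chosen below. Consider the tents

$$
\psi_a(t)=\Big(1-\frac{|t-a|}\tau\Big)_+=\frac{(t-a+\tau)_+-2(t-a)_++(t-a-\tau)_+}{\tau}.
$$

The integral of $\psi_a(x_j)$ against $P_{S_0}$ is at most $C\tau$. By the choice of $\Pi_L$, there is a function $\Delta\ge0$ with

$$
E\psi_a(T)\le C\tau+\Delta(a),\qquad\int_{-2}^3\Delta(a)\,da\le C\epsilon/\tau .
$$

Put $\chi^*(a)=\sup_{|t-a|\le\tau}\chi(t)$. Then $\chi^*\le1$. Moving the supremum inside the integral in (8) gives

$$
\int\chi^*(a)\,da\le|B_j|\big(1+2\tau/\sqrt{2\pi\gamma}\big).
$$

For $t\notin[-1,2]$, Chebyshev's inequality gives $\chi(t)\le\gamma$. For $t\in[-1,2]$, we have $\chi(t)\le\tau^{-1}\int_{-2}^3\chi^*(a)\psi_a(t)\,da$. Consequently,

$$
\frac\eta2\le E\chi(T)\le\gamma+C|B_j|\Big(1+\frac\tau{\sqrt\gamma}\Big)+\frac{C\epsilon}{\tau^2}.
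$$

The last term is at most $C/\Lambda^2$, which is below $\eta/8$ for large $\Lambda$. Hence $|B_j|\ge c\sqrt\gamma/\tau\ge c\gamma^{1/3}$. ∎

*Proof of the lower bound in (b).* Here $J\setminus L=\{i\}$. Define $B_i$ in the same way as $B_j$, using the pattern $L$ and the coordinate $x_i$. By (5), it suffices to show that $\max(|B_i|,|B_j|)>\eta_0\sqrt\gamma$ for every $z\in Z$.

Suppose not, and let $H$ be $G^z$ conditioned on

$$
\Omega=\{x\in Q_z:\ x_i\notin B_i,\ x_j\notin B_j\}.
$$

This set has positive mass because $G$ is positive. For $x\in\Omega$ and $S=\mathrm{Aff}[x,J]$, the measure $H_S$ is $G_S$ conditioned on $\{y\in[0,1]^J:y_i\notin B_i\}$.

By (6), the $i$-th marginal of $G_S$ has density at most $(2\pi\gamma)^{-1/2}$. It therefore gives $B_i$ mass at most $\eta_0$. Together with (6) and (7), this yields

$$
\mathrm{bl}(H_S,P_S)\le2\eta_0+C\big(\omega(\eta_0)+\sqrt{D\gamma}\big)^{1/2}\le\eta .
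$$

The same bound holds for $\mathrm{Aff}[x,L]$. Since $H(\Omega)=1$, this contradicts Lemma 4.2. ∎

**Remark 4.1.** In cases (b) and (c), Theorem 3.1 has no analogue in total variation. To see this, repeat the last two proofs for any positive density $G$, with $\mathrm{TV}(G_S,P_S)$ in place of $\delta(F^\gamma_S,P_S)$. Any coordinate under $G_S$ falls in a set $B$ with probability at most $C|B|+\mathrm{TV}(G_S,P_S)$. Use this in place of the tent estimate in (c) and the density bound in (b). The proofs then give $\epsilon+|B_j|\ge c$ and $\max(|B_i|,|B_j|)\ge c$, respectively. Hence $E\,\mathrm{TV}(G_S,P_S)\ge c$.

## 5 Examples

We illustrate the three cases of Theorem 4.1 and one variant of the layer.

**Self-masking.** Suppose that, given $X$, the attributes are removed independently with probabilities $q_j(X_j)\in(0,1)$. This mechanism is not MAR unless the $q_j$ are constant. It nevertheless factorizes, with

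$$
h=\prod_{j=1}^Dq_j(x_j),\qquad g_J=\prod_{j\in J'}\frac{1-q_j(x_j)}{q_j(x_j)}.
$$

The right missing data density is thus the law of the points that lose all their attributes.

The same algebra works on $\mathbb R^D$. If $p$ is Gaussian and each $q_j$ is proportional to a Gaussian, then $ph$ is proportional to a Gaussian. So the self-masking Bayes predictor of [6] has exactly the MAR form, with a different mean and covariance. In [6], the two forms are matched only under a diagonal approximation.

**Masking by another attribute.** In the example from the introduction, all patterns occur and $\pi_{\{1,2\}}/\pi_{\{2\}}=(1+x_2)/(2-x_2)$. Under (2), this ratio could depend only on $x_1$. The best error therefore has order $\gamma^{1/3}$. Accuracy $\varepsilon$ requires $\gamma=O(\varepsilon^3)$, whatever the size of the mixture.

**One absent attribute.** Let $X$ be uniform on $[0,1]^2$. Remove $X_1$ with probability $1/(1+e^{-X_1X_2})$, and remove $X_2$ otherwise. Under (2), the function $\log(\pi_{\{1\}}/\pi_{\{2\}})=x_1x_2$ would be a sum of functions of one variable. The best error therefore has order $\gamma^{1/2}$.

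**A floor on the variances.** Instead of regularizing the conditional, one may require all variances of the mixture to exceed $\gamma$. Such mixtures are exactly the convolutions $G=F*N(0,\gamma I)$ with $F$ a GMM. By (6), $d(G_S,F^\gamma_S)\le\sqrt\gamma$. So case (c) holds for this variant as well.

## 6 Conclusion

A single missing data density can serve every missingness mechanism, although it may have to look very different from the data. Mechanisms that factorize, including MAR and self-masking, admit an exact density. For the others, the mixture must store the pattern in its fine structure. In the setting of Theorem 4.1, regularization then causes an error of order $\gamma^{1/3}$ or $\gamma^{1/2}$, depending on whether the patterns are nested.

These results describe what the layer can represent. They do not show that training finds such a mixture, and without further assumptions $P_S$ is not identifiable from incomplete data. Our mixtures have size exponential in $D$. The lower bounds concern the responses of the first layer, and a network with retrained weights may compensate for errors in them.

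## References

[1] M. Śmieja, Ł. Struski, J. Tabor, B. Zieliński, P. Spurek. Processing of missing data by neural networks. NeurIPS, 2018. arXiv:1805.07405.

[2] D. B. Rubin. Inference and missing data. *Biometrika* 63, 1976.

[3] J. Näf, E. Scornet, J. Josse. What is a good imputation under MAR missingness? arXiv:2403.19196.

[4] Y. Zou, H. Hu, G. Kremling, J. Näf. Asymptotics of nonparametric estimation under general non-monotone MAR missingness: a nonparametric maximum likelihood approach. arXiv:2608.10113.

[5] R. J. A. Little. Pattern-mixture models for multivariate incomplete data. *JASA* 88, 1993.

[6] M. Le Morvan, J. Josse, T. Moreau, E. Scornet, G. Varoquaux. NeuMiss networks: differentiable programming for supervised learning with missing values. NeurIPS, 2020.

[7] M. Le Morvan, J. Josse, E. Scornet, G. Varoquaux. What's a good imputation to predict with missing values? NeurIPS, 2021.

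[8] T. Ma, T. Wang, R. J. Samworth. Deep learning with missing data. arXiv:2504.15388.

[9] B. C. Arnold, S. J. Press. Compatible conditional distributions. *JASA* 84, 1989.

[10] P. Berti, E. Dreassi, P. Rigo. Compatibility results for conditional distributions. *J. Multivariate Anal.* 125, 2014.

[11] I. Ghosh, N. Balakrishnan. Study of incompatibility or near compatibility of bivariate discrete conditional probability distributions through divergence measures. *J. Stat. Comput. Simul.* 85, 2015.

[12] J. Muré. Optimal compromise between incompatible conditional probability distributions, with application to Objective Bayesian Kriging. arXiv:1703.07233.

[13] R. D. Shah, J. Peters. The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.* 48, 2020.

[14] L. Blume, A. Brandenburger, E. Dekel. Lexicographic probabilities and choice under uncertainty. *Econometrica* 59, 1991.

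[15] G. Koshevoy, K. Mosler. Lift zonoids, random convex hulls and the variability of random vectors. *Bernoulli* 4, 1998.

[16] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

## A Patterns that are not nested

In this section, we prove the upper bound in Theorem 4.1(b) for a larger class of families, which includes masks of a fixed shape. We use a hierarchy of combs. When an observed value falls on one comb, the absent values are placed on the next coarser comb. Hitting a fine comb then causes only a small error.

**Proposition A.1.** *If the law is regular and no pattern in $\mathcal J$ contains another, then some GMM satisfies $E\,d(F^\gamma_S,P_S)\le C\sqrt\gamma$.*

*Proof.* If $\mathcal J$ has one element, the mechanism factorizes and Appendix B applies. So we may assume that $J'\ne\emptyset$ for every $J\in\mathcal J$.

*Construction.* Choose the integer $R$ with $4^{-R}\le\sqrt\gamma<4^{1-R}$. For the *levels* $\ell=0,\dots,R$, put

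$$
n_\ell=2^\ell\ \ (\ell<R),\qquad n_R=4^R,\qquad s_\ell=4\gamma\,\frac{\ell+1}{\ell+2}\in[2\gamma,4\gamma).
$$

The grids $\Gamma_{n_\ell}$ are nested. For $\boldsymbol\ell\in\{0,\dots,R\}^D$, let $L(\boldsymbol\ell)$ be the set of coordinates at which $\min\boldsymbol\ell$ is attained. Call $\boldsymbol\ell$ *admissible* if $L(\boldsymbol\ell)\in\mathcal J$ and some coordinate equals $\min\boldsymbol\ell+1$. Define

$$
F\propto\sum_{\boldsymbol\ell\text{ admissible}}2^{-(\min\boldsymbol\ell)^2}\int K_{L(\boldsymbol\ell)}(a)\,N\big(a,\mathrm{diag}(s_{\ell_j}-\gamma)\big)\prod_{j=1}^D2^{-\ell_j}u_{n_{\ell_j}}(da_j).
$$

*Error for given levels.* Fix $(x,J)$ with $x\in Q$, and let $r$ be the distribution of $(\boldsymbol\ell,a)$ given by (1). Write

$$
b_{\ell,t}(y)=2^{-\ell}u_{n_\ell}(\{t\})\,N(t,s_\ell)(y).
$$

The probability of $(\boldsymbol\ell_{J'},a_{J'})$ under $r$ is proportional to $U\prod_{j\in J'}b_{\ell_j,a_j}(x_j)$. Here $U=U(\boldsymbol\ell_{J'},a_{J'})$ is the sum of the remaining factors over all admissible completions $(\boldsymbol\ell_J,a_J)$. Put $m=\min\boldsymbol\ell_{J'}$ and $U_m=2^{-(m-1)^2-(m-1)|J|}$. There are two kinds of completions.

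- If $L(\boldsymbol\ell)=J$, then $\ell_j=m-1$ for all $j\in J$. Such completions exist exactly when $m\ge1$. Their total weight is then between $cU_m$ and $CU_m$.
- If $L(\boldsymbol\ell)\ne J$, then $L(\boldsymbol\ell)$ meets $J'$, because the patterns are not nested. Hence $\min\boldsymbol\ell=m$. The total weight is at most $C2^{-m^2}(\sum_{\ell\ge m}2^{-\ell})^{|J|}\le C4^{-m}U_m$.

For $m\ge1$, apply Lemma 4.1 with $n=2^{m-1}$ to the completions of the first kind. For $m=0$, use the trivial bound $\sqrt D$. This gives

$$
d(F^\gamma_S,P_S)\le C\sqrt\gamma+C\sum_{j\in J'}E_r\big[4^{-\ell_j}+|a_j-x_j|\big]. \tag{9}
$$

Fix $j\in J'$. We estimate its term separately for $\ell_j=R$ and $\ell_j<R$.

*The finest level.* For fixed levels, $U$ varies with $a_{J'}$ by at most a constant factor. Given levels with $\ell_j=R$, the probability of $a_j=t$ is therefore at most $C\,b_{R,t}(x_j)/\sum_{t'}b_{R,t'}(x_j)$. The grid spacing and $\sqrt{s_R}$ both have order $\sqrt\gamma$. So this level contributes at most $C\sqrt\gamma$ to (9).

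*The coarser levels.* Let $l\le\ell<R$ and $t\in\Gamma_{n_l}$. We have $1/s_l-1/s_{\ell+1}\ge1/(4\gamma(\ell+2)^2)$ and $n_{\ell+1}\le4^{\ell+1}$. Hence

$$
\frac{b_{l,t}(y)}{b_{\ell+1,t}(y)}\le\exp\Big(C(\ell+1)-\frac{(y-t)^2}{8\gamma(\ell+2)^2}\Big).
$$

Take a configuration $(\boldsymbol\ell_{J'},a_{J'})$ with $\ell_j=\ell$ and $a_j=t$. Raise every level that is at most $\ell$ to $\ell+1$, and keep the centers. This map is at most $(\ell+2)^D$-to-one. The old configuration has $U\le C$. The new one has $m=\ell+1$, so its $U$ is at least $e^{-C(\ell+1)^2}$.

The probabilities of the distinct new configurations sum to at most one. Therefore

$$
r(\ell_j=\ell,\ a_j=t)\le\min\Big\{1,\ \exp\Big(C(\ell+1)^2-\frac{(x_j-t)^2}{8\gamma(\ell+2)^2}\Big)\Big\}.
$$

The integral of the right side over $x_j$ is at most $C(\ell+1)^2\sqrt\gamma$. Its integral against $|x_j-t|$ is at most $C(\ell+1)^4\gamma$. There are $2^\ell+1$ centers $t$. So the coarser levels contribute to the expectation of (9) at most

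$$
C\sum_{\ell<R}2^\ell\Big(4^{-\ell}(\ell+1)^2\sqrt\gamma+(\ell+1)^4\gamma\Big)\le C\sqrt\gamma+C2^RR^4\gamma\le C\sqrt\gamma,
$$

where the last step uses $2^R\le2\gamma^{-1/4}$. ∎

## B Mechanisms that factorize

In this section, we prove Theorem 4.1(a) for an arbitrary family $\mathcal J$.

*Proof.* Let $F$ be the density from Proposition 3.1. Fix $(x,J)$ with $x\in Q$, and let $\bar F$ be the marginal of $F$ on $J'$. For $\phi(y)=(w^Ty+b)_+-b_+$ with $\|w\|\le1$, put

$$
\Psi(a)=\int\phi(y)\,K_J([a,y])\,dy,\qquad a\in[0,1]^{J'}.
$$

The $C^2$ norm of $\Psi$ is bounded uniformly in $(w,b)$. Let $E^0$ denote expectation when the $a_j$ are independent, with laws $N(x_j,\gamma)$ conditioned on $[0,1]$. Then

$$
\int\phi\,dF^\gamma_S-\int\phi\,dP_S=\frac{E^0\big[\bar F(a)\,(\Psi(a)-\Psi(x_{J'}))\big]}{E^0\bar F(a)}.
$$

The denominator is bounded below. Taylor's formula in the numerator gives

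$$
d(F^\gamma_S,P_S)\le C\sum_{j\in J'}\Big(|E^0(a_j-x_j)|+E^0(a_j-x_j)^2\Big)\le C\gamma+C\sqrt\gamma\sum_{j\in J'}\Big(e^{-x_j^2/(2\gamma)}+e^{-(1-x_j)^2/(2\gamma)}\Big).
$$

The expectation of the right side is at most $C\gamma$.

It remains to replace $F$ by a GMM. Take $F_n\propto\int F(a)\,N(a,I/n)\,u_n^{\otimes D}(da)$. For fixed $\gamma$, formula (1) and convergence of Riemann sums give $W_1((F_n)^\gamma_S,F^\gamma_S)\to0$ for every $(x,J)$. These distances are uniformly bounded. So for large $n$, the mixture $F_n$ satisfies the same estimate with a larger constant. ∎
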